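\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Fid}{\mathrm F}
\newcommand{\proj}[1]{\lvert #1\rangle\!\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator*{\med}{med}

\title{The Fidelity Spectrum to Any Known Quantum State\\
Can Be Measured at a Nearly Optimal Rate Without Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
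\maketitle

\begin{abstract}
The root fidelity between an unknown state $\rho$ and a known reference $\sigma$ is the sum of the singular values of $\sqrt\sigma\sqrt\rho$. We ask how well the whole list of singular values can be estimated from $n$ copies of $\rho$. For every reference, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and every rank bound $s\ge2$ on $\rho$, we show that the minimax squared Euclidean error is
\[
\frac1n\sum_{i\le\min\{s,\sqrt n\}}i\lambda_i,
\]
up to logarithmic factors that enter only the lower bound. The rate is $\Theta(1/n)$ in every dimension when $\sum_ii\lambda_i$ is bounded. Learning the operator $\sqrt\sigma\rho\sqrt\sigma$ can cost a factor of the dimension more.

The estimator uses a projective measurement, taken from the Gaudin model, that extends weak Schur sampling to references with no unitary symmetry. Its outcome is the minimum-variance unbiased estimate of the characteristic polynomial of $\sqrt\sigma\rho\sqrt\sigma$. The analysis rests on a determinantal covariance identity and an inequality of Hoffman--Wielandt type for zeros of polynomials.
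\end{abstract}

\section{Introduction}

Fidelity is a sum of singular values. Can the individual terms be measured, and at what cost? For a maximally mixed reference this is spectrum estimation, where unitary symmetry dictates the measurement and the saving over tomography is at most logarithmic. For a general reference the symmetry is lost. We show that a single projective measurement still captures all the terms, and that the saving becomes polynomial.

Let $\sigma$ be a classically known state on $\C^d$ with positive eigenvalues $\lambda_1\ge\cdots\ge\lambda_r$, and set $\lambda_i=0$ for $i>r$. For an unknown state $\rho$, write
\[
M=\sqrt\sigma\rho\sqrt\sigma=\sum_ia_i^2\proj{u_i},
\qquad a_1\ge a_2\ge\cdots\ge0,
\qquad q=\rank M.
\]
We call $a$ the \emph{fidelity spectrum}, borrowing the name that Sacramento--Paunkovi\'c--Vieira gave to its logarithm~\cite{SPV}. It determines both the root fidelity $\Fid(\rho,\sigma)=\sum_ia_i$ and the overlap $\tr(\rho\sigma)=\sum_ia_i^2$. Define
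\[
\mathsf R_\sigma^{(\le s)}(n)=\inf_{\widehat a}\sup_{\rank\rho\le s}\E\norm{\widehat a-a}_2^2,
\]
where the infimum is over all collective measurements on $\rho^{\otimes n}$, and drop the superscript when $s=d$. The loss is the squared Hellinger distance between the estimated and true spectra of $M$.

\subsection{The risk for an arbitrary reference}

The rate is governed by the partial sums
\[
V_k=\sum_{i\le k}i\lambda_i.
\]

\begin{theorem}[Minimax risk for the fidelity spectrum]\label{thm:main}
There are universal constants $c,C>0$ such that, for every state $\sigma$ on $\C^d$, every $2\le s\le d$, and every $n\ge1$, with $k=\min\{s,\lfloor\sqrt n\rfloor\}$,
\[
\frac cn\max\left\{\lambda_1,\frac{V_k}{\log^5(k+1)}\right\}
\le\mathsf R_\sigma^{(\le s)}(n)\le\frac{CV_k}n.
\]
\end{theorem}

The question is prompted by the fidelity estimator of Lee--Jo~\cite{LJ}. It approximates $\sqrt\sigma A$ in Frobenius norm, for a purification $A$ of $\rho$, and adds up the singular values. Keeping those singular values gives risk $O(s/n)$, by the proof of~\cite[Lemma~3.1]{LJ}. Another approach filters each copy by $\sqrt{\sigma/\lambda_1}$ and applies weak Schur sampling to the survivors. The Hellinger bound of O'Donnell--Wright~\cite{OW} then gives $O(\lambda_1s^2/n)$. Theorem~\ref{thm:main} contains both bounds, since $V_s\le\min\{s,\lambda_1s^2\}$, and it can improve on both by a factor of order $s$.

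We also have $V_s\le(\tr\sqrt\sigma)^2$, because $i\sqrt{\lambda_i}\le\tr\sqrt\sigma$. Summing the first $s$ coordinates of $\widehat a$ therefore recovers the fidelity bound of~\cite[Theorem~1.1]{LJ} up to a constant.

The improvement cannot be obtained by first learning $M$. Let $\mathsf B_\sigma(n)$ be the minimax risk for estimating $M$ in squared Bures distance, which is the matrix loss that dominates ours.

\begin{theorem}[Cost of learning the operator]\label{thm:operator}
For every integer $1\le k\le\min\{n,r-1\}$,
\[
\mathsf B_\sigma(n)\ge\frac1{128}\min\left\{\frac{k\lambda_1}n,\frac{\lambda_{k+1}}k\right\}.
\]
\end{theorem}

For a pure target with white noise of weight $1/d$ and $n\ge d^4$, the two theorems give $\mathsf R_\sigma(n)=\Theta(1/n)$ and $\mathsf B_\sigma(n)=\Omega(d/n)$. For inverse-square spectra in large dimension, they give $\mathsf R_\sigma(n)=O(n^{-1}\log n)$ and $\mathsf B_\sigma(n)=\Omega(n^{-3/4})$.

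\subsection{Weak Schur sampling relative to a reference}

Let $\mathsf A_k$ project onto the antisymmetric subspace of $(\C^d)^{\otimes k}$. For $0\le k\le m:=\min\{n,d\}$, define the Hermitian operator
\[
O_k=\binom nk^{-1}\sum_{J\subseteq[n],\,|J|=k}(\mathsf A_k\sigma^{\otimes k})_J,
\]
where the subscript lists the copies acted on. Its expectation in $\rho^{\otimes n}$ is $e_k(M)$, the $k$th elementary symmetric function of the eigenvalues of $M$.

\begin{theorem}[Joint measurement of the characteristic polynomial]\label{thm:joint}
The operators $O_1,\ldots,O_m$ commute. Let $\widehat e$ be their joint outcome, with $\widehat e_0=1$.
\begin{enumerate}
\item At every $\rho$, the covariance matrix of $\widehat e$ is the least, in the positive semidefinite order, among all unbiased $n$-copy estimators of $(e_k(M))_{k\le m}$.
\item Fix an invertible $\rho$ with $a_1>\cdots>a_r$. Let $\widetilde a$ list in decreasing order the square roots of the zeros of $\sum_{k=0}^r(-1)^k\widehat e_kx^{r-k}$ if these zeros are all positive, and let $\widetilde a=0$ otherwise. As $n\to\infty$, the vector $\sqrt n(\widetilde a-a)$ converges in law to a centered Gaussian with covariance
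\[
\Sigma_{ij}=\tfrac14\bigl(\delta_{ij}\langle u_i|\sigma|u_i\rangle-a_ia_j\bigr),\qquad i,j\le r.
\]
The matrix $\Sigma/n$ is the quantum Cram\'er--Rao bound for locally unbiased estimators of $a$.
\end{enumerate}
\end{theorem}

At finite $n$ the zeros need not be real. For $\sigma=I_2/2$ and $n=2$, the antisymmetric outcome gives the polynomial $x^2-x/2+1/4$. The main work is to extract from such outcomes an estimate whose error is uniform in the dimension and in the gaps between the $a_i$.

\begin{theorem}[Estimation without a supplied rank]\label{thm:adaptive}
Let $\sigma\succeq0$ have trace at most one. There is a function $\widehat a$ of three independent outcomes of the $n$-copy measurement above such that
\[
\E\norm{\widehat a-a}_2^2\le\frac{CV_q}n
\]
for every $\rho$ with $q=\rank M\le n$. The estimator does not depend on $q$.
\end{theorem}

\subsection{Methods and related work}

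\paragraph{The measurement.}
The commutativity in Theorem~\ref{thm:joint} is known in the theory of integrable systems. For invertible $\sigma$, the $O_k$ are proportional to the coefficients of a Gaudin transfer matrix of Alexandrov--Leurent--Tsuboi--Zabrodin~\cite[Eq.~(3.11)]{ALTZ}, whose construction extends that of Talalaev~\cite{Tal}. The relevant case has the determinant character, twist $\sigma^{-1}$, and all marked points at zero. We rederive commutativity from the covariance identity that drives our risk bound.

Each $O_k$ is a quantum U-statistic in the sense of Gu\c t\u a--Butucea, who developed the Hoeffding decomposition and central limit theorem for these observables~\cite{GB}. The minimum-variance argument appears in B\u adescu--O'Donnell--Wright~\cite{BOW}, and Dasgupta--Warsi--Chatterjee study Cram\'er--Rao efficiency of quantum U-statistics~\cite{DWC}. Theorem~\ref{thm:joint} combines these arguments with commutativity. Our main contribution is the finite-sample bound in Theorem~\ref{thm:adaptive}.

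\paragraph{Spectrum estimation.}
For $\sigma=I_d/d$, our measurement is weak Schur sampling~\cite{KW}. Pelecanos--Spilecki--Tang--Wright~\cite{PSTW} and Bakshi--Singh--Tan~\cite{BST} obtain logarithmic savings over tomography in total variation. They measure moments of $\Pi\rho\Pi$ for a projector $\Pi$, which corresponds to a reference that is flat on its support. Lemma~\ref{lem:hoeffding} is the form of the Hoeffding decomposition used in~\cite{BST}. Nearly quadratic lower bounds are due to Lee--Jo~\cite{LJ}, Wang~\cite{Wang}, and Fanizza--O'Donnell--Wadhwa~\cite{FOW}. The lower bound in Theorem~\ref{thm:main} is a short reduction to~\cite{LJ}.

\paragraph{Zeros of polynomials.}
We bound the displacement of zeros by an area integral involving the ratio of two polynomials. The closest results we know are the comparisons between Wasserstein and Zolotarev distances of Rio~\cite{Rio} and Bo{\l}botowski--Bouchitt\'e~\cite{BB}. The area estimate in Lemma~\ref{lem:area} is an instance of Sj\"ogren's weak-type bounds for Poisson integrals~\cite{Sj}, and its level sets appear in Biane's work on free convolution~\cite{Biane}. Our use of three batches follows the median-of-means principle~\cite{LM}.

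\paragraph{Organization.}
Section~\ref{sec:measurement} analyzes the measurement, and Section~\ref{sec:upper} builds the estimator. Section~\ref{sec:lower} contains the lower bounds and examples. The facts from complex analysis used in Section~\ref{sec:upper} are proved in Section~\ref{sec:zeros}.

\section{Preliminaries}

The letters $c,C$ denote universal constants that may change from line to line. We write $\log_+=\max\{\log,0\}$ and use $dA$ for area measure on $\C$. Let $\lvert1\rangle,\ldots,\lvert d\rangle$ be an ordered eigenbasis of $\sigma$, and put $\sigma_{>k}=\sum_{i>k}\lambda_i\proj i$. Vectors of singular values are padded with zeros when necessary.

Mirsky's inequality states that the sorted singular values of $B$ and $B'$ are within Euclidean distance $\norm{B-B'}_F$~\cite{Bhatia}. The Bures metric on positive semidefinite matrices is given by
\[
d_B(BB^*,B'B'^*)=\min_{W\in U(k)}\norm{B-B'W}_F,\qquad B,B'\in\C^{d\times k}.
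\]
We use the identities $e_k(X)=\tr(\mathsf A_kX^{\otimes k})$, $e_k(XY)=e_k(YX)$, and $\det(I+zX)=\sum_kz^ke_k(X)$.

Call an operator on $j$ copies \emph{symmetric} if it commutes with their permutations. By polarization, a symmetric operator $E$ is determined by the values $\tr(\tau^{\otimes j}E)$ on states $\tau$. For a fixed state $\rho$, put
\[
\norm E_\rho^2=\tr(\rho^{\otimes j}E^*E),\qquad
\mathcal C(X)=X-\tr(\rho X)I.
\]

\begin{lemma}[Hoeffding decomposition~\cite{GB,BST}]\label{lem:hoeffding}
Let $Y$ and $E_j$ be symmetric operators on $n$ and $j$ copies such that $\tr(\tau^{\otimes n}Y)=\sum_{j=0}^n\tr(E_j(\tau-\rho)^{\otimes j})$ for all states $\tau$. Then
\[
Y=\sum_{j=0}^n\binom nj^{-1}\sum_{|J|=j}(\mathcal C^{\otimes j}E_j)_J,
\qquad
\norm Y_\rho^2\le\sum_{j=0}^n\binom nj^{-1}\norm{E_j}_\rho^2,
\]
and the terms indexed by different sets $J$ are orthogonal for $\norm\cdot_\rho$.
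\end{lemma}

\begin{proof}
Both sides of the identity are symmetric and have the same expectation in every $\tau^{\otimes n}$. If a copy lies in exactly one of two sets, tracing it against $\rho$ annihilates the inner product of the corresponding terms. Finally, $\mathcal C$ acts on each factor as an orthogonal projection, so it does not increase $\norm\cdot_\rho$.
\end{proof}

\section{A joint measurement of the characteristic polynomial}\label{sec:measurement}

The identities of this section hold for any $\sigma\succeq0$.

\subsection{The covariance identity}

For $0\le j\le k\le d$, define the symmetric Hermitian operator
\[
E_{k,j}=\binom kj\tr_{j+1,\ldots,k}\bigl[\mathsf A_k\sigma^{\otimes k}(I^{\otimes j}\otimes\rho^{\otimes(k-j)})\bigr],
\]
and set $E_{k,j}=0$ for $j>k$. These are Taylor coefficients:
\[
e_k(\sigma(\rho+X))=\sum_j\tr(E_{k,j}X^{\otimes j}).
\]
Put $E_j(z)=\sum_{k=0}^dz^kE_{k,j}$, $D(z)=\det(I+zM)$, and $R_z=z(I+zM)^{-1}$.

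\begin{lemma}[Determinantal covariance]\label{lem:covariance}
Whenever $D(z)D(z')\ne0$,
\begin{equation}\label{eq:covariance}
\tr\bigl(\rho^{\otimes j}E_j(z)E_j(z')\bigr)=D(z)D(z')\,e_j(\sigma MR_zR_{z'}).
\end{equation}
\end{lemma}

\begin{proof}
From $(I+z\sigma\rho)\sqrt\sigma=\sqrt\sigma(I+zM)$ we obtain
\[
K_z:=z(I+z\sigma\rho)^{-1}\sigma=\sqrt\sigma R_z\sqrt\sigma.
\]
Since $\det(I+z\sigma(\rho+X))=D(z)\det(I+K_zX)$, comparing terms of degree $j$ in $X$ gives $E_j(z)=D(z)\mathsf A_jK_z^{\otimes j}$. The left side of \eqref{eq:covariance} is therefore $D(z)D(z')e_j(\rho K_zK_{z'})$. By cyclicity,
\[
e_j(\rho K_zK_{z'})=e_j(MR_z\sigma R_{z'})=e_j(\sigma R_{z'}MR_z),
\]
and $M,R_z,R_{z'}$ commute.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Let $J,J'\subseteq[n]$ be independent uniform sets of sizes $k,l$. Tracing out the copies outside their intersection gives
\[
\tr(\rho^{\otimes n}O_kO_l)=\sum_{j\le\min\{k,l\}}\frac{\Prb[|J\cap J'|=j]}{\binom kj\binom lj}\tr(\rho^{\otimes j}E_{k,j}E_{l,j}).
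\]
Because \eqref{eq:covariance} is symmetric in $z,z'$, this expression is symmetric in $k,l$. The symmetric operator $[O_k,O_l]$ thus has expectation zero in every $\rho^{\otimes n}$, so it vanishes.

\emph{Minimum variance.}
Fix a real vector $b$ and an unbiased estimator $e'$. Let $Y$ be the first-moment operator of $b\cdot e'$. The Kadison--Schwarz inequality gives $\E(b\cdot e')^2\ge\norm Y_\rho^2$. By unbiasedness, averaging $Y$ over permutations produces $\sum_kb_kO_k$. Averaging does not increase $\norm\cdot_\rho$, so $\E(b\cdot e')^2\ge\E(b\cdot\widehat e)^2$.

\emph{Asymptotic normality.}
Fix $b\in\R^r$, and let $G=\sum_kb_kE_{k,1}$ be the gradient at $\rho$ of $\sum_kb_ke_k(M)$. Lemma~\ref{lem:hoeffding} writes $\sqrt n\sum_kb_k(O_k-e_k(M))$ as a sum of centered terms on sets $J$ with $1\le|J|\le r$. Each term has operator norm $O(n^{1/2-|J|})$, with constants independent of $n$.

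In the $p$th moment, the product indexed by $J_1,\ldots,J_p$ contributes only if every copy that occurs does so at least twice. For $L=\sum_i|J_i|$ there are $O(n^{L/2})$ such products, each of size $O(n^{p/2-L})$. Only $L=p$ survives in the limit, and these terms form the $p$th moment of the independent sum $n^{-1/2}\sum_i(\mathcal CG)_{\{i\}}$. The limit law is therefore Gaussian with variance $\norm{\mathcal CG}_\rho^2$.

The zeros $a_i^2$ are simple and positive, so the Cram\'er--Wold device and the delta method apply. They give the same conclusion for $\sqrt n\,b\cdot(\widetilde a-a)$, now with $G=\sum_ib_iG_i$, where
\[
G_i=\frac{\sqrt\sigma\proj{u_i}\sqrt\sigma}{2a_i}
\]
is the gradient of $a_i$. We have $\tr(\rho G_i)=a_i/2$ and $\tr(\rho G_iG_j)=\delta_{ij}\langle u_i|\sigma|u_i\rangle/4$, so $\norm{\mathcal CG}_\rho^2=b^{\mathsf T}\Sigma b$.

For any estimator of $b\cdot a$ that is locally unbiased at $\rho$, the symmetrized first-moment operator has singleton terms $n^{-1}(\mathcal CG)_{\{i\}}$. By orthogonality, its variance is at least $b^{\mathsf T}\Sigma b/n$.
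\end{proof}

\subsection{Relative error of the measured polynomial}

Define the monic polynomials
\[
P(w)=\prod_{i\le m}(w^2-a_i^2),\qquad
\widehat P(w)=\sum_{k=0}^m(-1)^k\widehat e_kw^{2(m-k)}.
\]
For $w\notin\R$, put
\[
\Gamma_w=\sum_{i\le q}\frac{a_i^2}{|w^2-a_i^2|^2}\proj{u_i},\qquad
T_w=\frac3n\Gamma_w^{1/2}\sigma\Gamma_w^{1/2},\qquad
\Psi(w)=\log\sum_{j\ge0}j!\,e_j(T_w).
\]

\begin{proposition}[Second moment]\label{prop:moment}
If $q\le n$ and $w\notin\R$, then
\[
1+\E\bigl|\widehat P(w)/P(w)-1\bigr|^2\le\exp\Psi(w).
\]
\end{proposition}

\begin{proof}
Take $z=-w^{-2}$ and $Y=\sum_{k\le m}z^kO_k$. Since $q\le m$, the ratio $\widehat P(w)/P(w)$ is the outcome of the normal operator $Y/D(z)$ and has mean one. The left side thus equals $\norm Y_\rho^2/|D(z)|^2$.

Apply Lemma~\ref{lem:hoeffding} with the coefficients $\sum_{k\le m}z^kE_{k,j}$. These have the same seminorm as $E_j(z)$. Indeed, $\rank(\sigma\rho)\le q$, so for $k>q$,
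\[
E_{k,j}\rho^{\otimes j}=\binom kj\tr_{j+1,\ldots,k}\bigl[\mathsf A_k(\sigma\rho)^{\otimes k}\bigr]=0.
\]
Now $E_j(z)^*=E_j(\bar z)$ and $MR_{\bar z}R_z=\Gamma_w$. Lemma~\ref{lem:covariance} gives
\[
\frac{\norm Y_\rho^2}{|D(z)|^2}\le\sum_{j=0}^n\binom nj^{-1}e_j(\sigma\Gamma_w).
\]
The claim follows from $\binom nj\ge(n/j)^j\ge(n/3)^j/j!$.
\end{proof}

\section{Upper bounds from the measured polynomial}\label{sec:upper}

We use three deterministic facts, proved in Section~\ref{sec:zeros}. The first converts relative error into displacement of zeros, with no dependence on the degree or on their separation.

\begin{proposition}[Stability of real zeros]\label{prop:zeros}
Let $P,Q$ be monic polynomials of the same degree. Suppose $P$ has only real zeros $x_1\ge x_2\ge\cdots$, and order the zeros $\zeta_i$ of $Q$ by decreasing real part. Then
\[
\sum_i(\operatorname{Re}\zeta_i-x_i)^2\le\frac{12}\pi\int_\C\log_+\bigl(2|Q/P-1|\bigr)\,dA.
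\]
\end{proposition}

In the next two statements, $\nu$ is a finitely supported positive measure on $\R$ of total mass $\norm\nu$, and $v(w)=\int|w-x|^{-2}\,d\nu(x)$.

\begin{lemma}[Area of a level set]\label{lem:area}
For every $t>0$, $\area\{v>t\}\le2\pi\norm\nu/t$.
\end{lemma}

\begin{lemma}[Inverting the ratio]\label{lem:invert}
Let $\nu\ne0$ and $\omega=(1+1/v)^{-1/16}$. For $P,Q$ as in Proposition~\ref{prop:zeros},
\[
\int_\C\omega\log_+\bigl(5|P/Q-1|\bigr)\,dA\le9\int_\C\omega\log_+\bigl(12|Q/P-1|\bigr)\,dA.
\]
\end{lemma}

\subsection{Integrating the second moment}

Assume $q\ge1$. For $k\ge0$, define
\[
\nu_k=\frac3{2n}\sum_{i\le q}\langle u_i|\sigma_{>k}|u_i\rangle(\delta_{a_i}+\delta_{-a_i}),
\qquad
v_k(w)=\int\frac{d\nu_k(x)}{|w-x|^2}.
\]
Since $u_1$ lies in the range of $\sigma$, we have $\nu_0\ne0$. Write $v=v_0$ and $\omega=(1+1/v)^{-1/16}$. The inequality
\[
\frac{x^2}{|w^2-x^2|^2}\le\frac12\left(\frac1{|w-x|^2}+\frac1{|w+x|^2}\right)
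\]
and Ky Fan's maximum principle give, respectively,
\begin{equation}\label{eq:tail}
\frac3n\tr(\sigma_{>k}\Gamma_w)\le v_k(w),
\qquad
\norm{\nu_k}\le\frac3n\sum_{i=k+1}^{k+q}\lambda_i.
\end{equation}
Summing the second bound yields
\begin{equation}\label{eq:mass}
\sum_{k=0}^{q-1}\norm{\nu_k}\le\frac3n\Bigl(V_q+\lambda_q\sum_{j<q}j\Bigr)\le\frac{6V_q}n.
\end{equation}
The first bound gives $j!\,e_j(T_w)\le(\tr T_w)^j\le v(w)^j$. Hence
\begin{equation}\label{eq:far}
\exp\Psi(w)\le1+2v(w)\qquad\text{when }v(w)\le1/2.
\end{equation}

\begin{lemma}\label{lem:integral}
$\int_\C\omega\Psi\,dA\le CV_q/n$.
\end{lemma}

\begin{proof}
On $\{v\le1/2\}$, \eqref{eq:far} gives $\omega\Psi\le2v^{17/16}$. By Lemma~\ref{lem:area},
\[
\int_{v\le1/2}v^{17/16}\,dA\le\frac{17}{16}\int_0^{1/2}t^{1/16}\,\frac{2\pi\norm{\nu_0}}t\,dt\le C\norm{\nu_0}.
\]

For the remaining region, set
\[
N_t(w)=\tr\bigl[tT_w(I+tT_w)^{-1}\bigr],\qquad
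\Lambda(w)=\int_0^\infty\Bigl(N_t(w)-\frac t2\Bigr)_+\frac{dt}t.
\]
The derivative in $t$ of $\log\det(I+tT_w)$ is $N_t/t$, so this logarithm is at most $t/2+\Lambda$. Consequently
\[
\exp\Psi=\int_0^\infty\exp(-t)\det(I+tT_w)\,dt\le2\exp\Lambda.
\]
As $\omega\le1$ and $\area\{v>1/2\}\le4\pi\norm{\nu_0}$, it remains to integrate $\Lambda$.

The matrix $T_w$ is the sum of a positive semidefinite matrix of rank at most $k$ and $\frac3n\Gamma_w^{1/2}\sigma_{>k}\Gamma_w^{1/2}$. By Weyl's inequalities and \eqref{eq:tail}, its eigenvalues after the first $k$ sum to at most $v_k(w)$. Thus $N_t\le k+tv_k$ for every $k$, and also $N_t\le q$. For $\kappa>0$, take $k=\lfloor\kappa/2\rfloor$ to obtain
\[
\area\{N_t>\kappa\}\le\area\Bigl\{v_k>\frac\kappa{2t}\Bigr\}\le\frac{4\pi t}\kappa\norm{\nu_{\lfloor\kappa/2\rfloor}}.
\]
Tonelli's theorem now gives
\[
\int_\C\Lambda\,dA=\int_0^q\!\int_0^{2\kappa}\area\{N_t>\kappa\}\,\frac{dt}t\,d\kappa
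\le8\pi\int_0^q\norm{\nu_{\lfloor\kappa/2\rfloor}}\,d\kappa
\le16\pi\sum_{k=0}^{q-1}\norm{\nu_k}.
\]
Each contribution is at most $CV_q/n$ by \eqref{eq:mass}.
\end{proof}

The factor $\omega$ makes the integral over small values of $v$ converge with no logarithmic loss. It will come from taking a median of three batches.

\subsection{The estimator}

Let $\widehat P_1,\widehat P_2,\widehat P_3$ be the three measured polynomials. Define
\[
g(\zeta)=\log_+(5|\zeta-1|)+\log_+(5|\zeta^{-1}-1|).
\]
For a nonincreasing vector $\xi\in[0,1]^m$, put $P_\xi(w)=\prod_i(w^2-\xi_i^2)$ and
\[
\mathcal L(\xi)=\int_\C\med_{b\in\{1,2,3\}}g\bigl(\widehat P_b(w)/P_\xi(w)\bigr)\,dA(w).
\]
Output a minimizer $\widehat a$ of $\mathcal L$. One exists because Fatou's lemma makes $\mathcal L$ lower semicontinuous.

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Let $Q=P_{\widehat a}$. The inequality $|\zeta\zeta'-1|\le|\zeta-1||\zeta'-1|+|\zeta-1|+|\zeta'-1|$, together with $1/25+2/5<1/2$, implies
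\[
\log_+(2|\zeta\zeta'-1|)\le\log_+(5|\zeta-1|)+\log_+(5|\zeta'-1|).
\]
Therefore, for each $b$ and almost every $w$,
\[
\log_+(2|Q/P-1|)\le g(\widehat P_b/Q)+g(\widehat P_b/P).
\]
Each term on the right is at most its median for at least two values of $b$, so one value works for both. Integrate and apply Proposition~\ref{prop:zeros} to the zeros $\pm a_i$ and $\pm\widehat a_i$. This gives
\begin{equation}\label{eq:oracle}
2\norm{\widehat a-a}_2^2\le\frac{12}\pi\bigl(\mathcal L(\widehat a)+\mathcal L(a)\bigr)\le\frac{24}\pi\mathcal L(a).
\end{equation}

If $q=0$, Proposition~\ref{prop:moment} shows that $\widehat P=P$ almost surely, and then $\mathcal L(a)=0$. Otherwise write $f=\widehat P/P$. For independent copies $g_1,g_2,g_3$ of a nonnegative variable, the median is at most $\sum_{b<b'}g_b\mathbf 1\{g_{b'}>0\}$. Hence
\[
\E\mathcal L(a)\le3\int_\C\Prb[g(f)>0]\,\E g(f)\,dA.
\]
The event $g(f)>0$ requires $|f-1|>1/6$. Where $v\le1/2$, its probability is at most $72v$, by Proposition~\ref{prop:moment}, \eqref{eq:far}, and Chebyshev's inequality. Since $\omega\ge v/(1+v)$, the probability is at most $108\,\omega$ at every nonreal $w$. Applying Lemma~\ref{lem:invert} to each outcome gives
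\[
\E\mathcal L(a)\le C\,\E\int_\C\omega\,g(f)\,dA\le C\int_\C\omega\,\E\log_+(12|f-1|)\,dA.
\]
By Jensen's inequality and Proposition~\ref{prop:moment},
\[
\E\log_+(12|f-1|)\le\tfrac12\log\bigl(1+144\,\E|f-1|^2\bigr)\le72\,\Psi.
\]
Lemma~\ref{lem:integral} and \eqref{eq:oracle} complete the proof.
\end{proof}

\subsection{Truncating the reference}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
For $n<9$, the output zero has error $\tr(\rho\sigma)\le\lambda_1\le9V_k/n$. For $n\ge9$, use three batches of size $\lfloor n/3\rfloor\ge\max\{k,n/4\}$. If $k=s$, then $q\le k$ and Theorem~\ref{thm:adaptive} applies directly.

Otherwise $k=\lfloor\sqrt n\rfloor$. Apply Theorem~\ref{thm:adaptive} to $\sigma-\sigma_{>k}$, which has rank at most $k$. By Mirsky's inequality, the squared distance between its fidelity spectrum and $a$ is at most
\[
\norm{\sqrt{\sigma_{>k}}\sqrt\rho}_F^2\le\lambda_{k+1}\le\frac{2V_k}{k(k+1)}\le\frac{4V_k}n.
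\]
The triangle inequality combines the two errors.
\end{proof}

\section{Lower bounds and consequences}\label{sec:lower}

\subsection{Reduction from fidelity estimation}

We use the following result of Lee--Jo. The restriction on the rank is recorded at the end of their proof.

\begin{proposition}[{\cite[Theorem~1.3 and Section~4.1]{LJ}}]\label{prop:LJ}
There are universal constants $0<c_0<1/2$ and $k_0\ge2$ with the following property. Let $k_0\le j\le r$ and $0<\varepsilon\le c_0\sqrt{j\lambda_j}$. Estimating $\Fid(\rho,\sigma)$ within $\varepsilon$, with probability at least $2/3$ for all $\rho$ of rank at most $j$, requires at least $c_0j^3\lambda_j/(\varepsilon^2\log^4(j+1))$ copies.
\end{proposition}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Write $\mathsf R=\mathsf R_\sigma^{(\le s)}(n)$. With $p=1/(4n)$, compare the states $\proj2$ and $p\proj1+(1-p)\proj2$. Their fidelities to $\sigma$ differ by at least $\sqrt{p\lambda_1}-p\sqrt{\lambda_2}\ge\sqrt{p\lambda_1}/2$. Their fidelity spectra are supported on two coordinates, so they are at least $\sqrt{p\lambda_1/8}$ apart. The $n$-copy states have trace distance at most $np=1/4$. Le Cam's two-point method gives $\mathsf R\ge c\lambda_1/n$.

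Next let $k_0\le j\le\min\{k,r\}$, and set
\[
\varepsilon^2=\frac{c_0^2j^3\lambda_j}{n\log^4(j+1)}.
\]
Since $j^2\le n$, Proposition~\ref{prop:LJ} applies and demands $n/c_0>n$ copies. Suppose an estimator had risk at most $\varepsilon^2/(3j)$. On states of rank at most $j$, the sum of its first $j$ coordinates would estimate fidelity with mean-square error at most $\varepsilon^2/3$. Markov's inequality would then contradict the proposition. Hence $\mathsf R\ge\varepsilon^2/(3j)$.

For $j<k_0$ we have $j^2\lambda_j\le k_0^2\lambda_1$. The two bounds together show that $j^2\lambda_j\le Cn\mathsf R\log^4(k+1)$ for all $j\le k$. Divide by $j$ and sum to get $V_k\le Cn\mathsf R\log^5(k+1)$.
\end{proof}

\subsection{Learning the operator}

\begin{proof}[Proof of Theorem~\ref{thm:operator}]
Put $p=k/(16n)$ and $\beta=(\sum_{i=2}^{k+1}\lambda_i^{-1})^{-1}\ge\lambda_{k+1}/k$. For a row vector $\theta\in\{\pm k^{-1/2}\}^k$, define $A_\theta\in\C^{d\times k}$ as follows. Its first row is $\sqrt p\,\theta$, its next $k$ rows form $\sqrt{(1-p)\beta}\operatorname{diag}(\lambda_2^{-1/2},\ldots,\lambda_{k+1}^{-1/2})$, and its other rows vanish. Then $\rho_\theta=A_\theta A_\theta^*$ is a state. Let $M_\theta=\sqrt\sigma\rho_\theta\sqrt\sigma$ and $\eta=\min\{p\lambda_1,(1-p)\beta\}$. Since $\norm{\theta-\theta'}_2\le\norm{\theta-\theta'W}_2+\norm{I-W}_F$,
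\[
d_B(M_\theta,M_{\theta'})^2
=\min_{W\in U(k)}\bigl\{p\lambda_1\norm{\theta-\theta'W}_2^2+(1-p)\beta\norm{I-W}_F^2\bigr\}
\ge\frac\eta2\norm{\theta-\theta'}_2^2.
\]
Rounding an estimate $\widehat M$ to the nearest $M_{\widehat\theta}$ therefore gives $d_B(\widehat M,M_\theta)^2\ge\eta\norm{\widehat\theta-\theta}_2^2/8$.

If $\theta,\theta'$ differ in one sign, the purifications $A_\theta,A_{\theta'}$ have inner product $1-1/(8n)$. Their $n$-copy trace distance is at most $1/2$. Under the uniform prior, each sign is thus misidentified with probability at least $1/4$, which gives $\E\norm{\widehat\theta-\theta}_2^2\ge1$. So $\mathsf B_\sigma(n)\ge\eta/8$, and the theorem follows.
\end{proof}

\subsection{Examples}

\paragraph{Dimension-free rates.}
Suppose $d\ge2$ and $V_r\le K$. At least half the mass of $\sigma$ lies on indices at most $2K$, so $\lambda_1\ge1/(4K)$. Theorem~\ref{thm:main} gives $\mathsf R_\sigma(n)=\Theta_K(1/n)$.

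\paragraph{Power laws.}
Let $\lambda_i\propto i^{-\alpha}$ for $i\le r$, with fixed $\alpha>1$ and $r>n\ge2$. Evaluating $V_{\lfloor\sqrt n\rfloor}$ gives
\[
\mathsf R_\sigma(n)=
\begin{cases}
\widetilde\Theta_\alpha(n^{-\alpha/2}),&1<\alpha\le2,\\
\Theta_\alpha(n^{-1}),&\alpha>2,
\end{cases}
\]
where the tilde hides powers of $\log n$. Theorem~\ref{thm:operator} with $k=\lfloor n^{1/(\alpha+2)}\rfloor$ gives $\mathsf B_\sigma(n)\ge c_\alpha n^{-(\alpha+1)/(\alpha+2)}$. The two risks are separated by a power of $n$ for every $\alpha>\sqrt2$.

\paragraph{A noisy pure target.}
For $\sigma=(1-\mu)\proj\psi+\mu I_d/d$, we have $V_d\le1+\mu d$. At $\mu=1/d$, the spectrum has risk $\Theta(1/n)$. Taking $k=d-1$ in Theorem~\ref{thm:operator} gives $\mathsf B_\sigma(n)\ge cd/n$ for $n\ge d^4$.

\section{Stability of zeros via polynomial pencils}\label{sec:zeros}

We now prove the three facts stated at the start of Section~\ref{sec:upper}. Write $w=x+iy$. For monic $P,Q$ of the same degree, every member of the pencil
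\[
S_t=P+t(Q-P),\qquad t\in\C,
\]
is monic of that degree. For a smooth function $h:\C\to\R$, let $\Phi_h(t)$ be the sum of $h$ over the zeros of $S_t$, counted with multiplicity. This is a continuous function of $t$.

\begin{lemma}[Circular means]\label{lem:pencil}
For $t_0\in\C$ and $\varrho>0$,
\[
\avg_{|t-t_0|=\varrho}\Phi_h(t)-\Phi_h(t_0)
=\frac1{2\pi}\int_\C\Delta h\,\log_+\frac{\varrho|Q-P|}{|S_{t_0}|}\,dA.
\]
In particular, $\Phi_h$ is subharmonic if $\Delta h\ge0$ and harmonic if $\Delta h=0$.
\end{lemma}

\begin{proof}
Jensen's formula in the variable $t$ gives, for almost every $w$,
\[
\avg_{|t-t_0|=\varrho}\log|S_t(w)|-\log|S_{t_0}(w)|=\log_+\frac{\varrho|Q(w)-P(w)|}{|S_{t_0}(w)|}.
\]
The right side is integrable and compactly supported, since $\deg(Q-P)<\deg S_{t_0}$. The distributional Laplacian of $\log|S_t|$ in $w$ is $2\pi$ times the counting measure of its zeros. Take Laplacians and pair with $h$.
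\end{proof}

\subsection{Displacement of zeros}

\begin{proof}[Proof of Proposition~\ref{prop:zeros}]
Let $X(t)$ be the decreasing vector of real parts of the zeros of $S_t$, and let $Y=\Phi_{y^2}$. Then $Y\ge0$ and $Y(0)=0$. By Lemma~\ref{lem:pencil}, the function $\norm X_2^2-Y=\Phi_{x^2-y^2}$ is harmonic, and
\[
\overline Y:=\avg_{|t|=2}Y(t)=\frac1\pi\int_\C\log_+(2|Q/P-1|)\,dA.
\]

For a fixed nonincreasing vector $b$, the rearrangement inequality gives
\[
\langle X(t),b\rangle=\max_\pi\sum_ib_i\operatorname{Re}\zeta_{\pi(i)}(t),
\]
where $\zeta_i(t)$ are the zeros of $S_t$ and $\pi$ ranges over permutations. The zeros are algebraic functions of $t$, so they have local holomorphic labelings outside a finite set. There the right side is a maximum of harmonic functions. Being continuous, it is subharmonic on all of $\C$.

For $j\in\{0,1\}$, let $\mu_j$ be harmonic measure on the circle $|t|=2$ seen from the point $j$. Taking $b=X(j)$ gives $\int\langle X,X(j)\rangle\,d\mu_j\ge\norm{X(j)}_2^2$. Therefore
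\[
\int\norm{X-X(j)}_2^2\,d\mu_j
\le\int\norm X_2^2\,d\mu_j-\norm{X(j)}_2^2
=\int Y\,d\mu_j-Y(j)
\le\int Y\,d\mu_j.
\]
The measure $\mu_0$ is uniform, and the Poisson kernel gives $\mu_1\le3\mu_0$. Both $X(0)$ and $X(1)$ are thus within $(3\overline Y)^{1/2}$ of $X$ in $L^2(\mu_1)$. It follows that $\norm{X(1)-X(0)}_2^2\le12\overline Y$.
\end{proof}

\subsection{Level sets and the weighted comparison}

\begin{proof}[Proof of Lemma~\ref{lem:area}]
By Sard's theorem and monotone convergence, we may assume that $t$ is a regular value of $v$. Rescale $\nu$ so that $t=1$. The set $\Omega=\{v>1\}$ is bounded, has smooth boundary, and contains the atoms of $\nu$. Write
\[
G(w)=\int\frac{d\nu(x')}{w-x'}=G_1(w)+iG_2(w).
\]
Then $G_2=-yv$, which equals $-y$ on $\partial\Omega$. The residue theorem gives
\[
2\pi\norm\nu=\operatorname{Im}\oint_{\partial\Omega}G\,dw
=-\oint_{\partial\Omega}y\,dx-\oint_{\partial\Omega}G_1\,dG_2
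=\area\Omega+\int_{\C\setminus\Omega}|G'|^2\,dA.
\]
The last equality applies Green's formula inside $\Omega$ to the first integral and outside $\Omega$ to the second. There is no contribution from infinity, because $G=O(|w|^{-1})$ and $G'=O(|w|^{-2})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:invert}]
The function $1/v$ extends smoothly across the atoms of $\nu$, so $h=y^2\omega$ is smooth. For $y\ne0$, differentiating under the integral gives $|\nabla v|\le2v/|y|$ and $0\le\Delta v\le4v/y^2$. As a function of $v$, $\log(v/(1+v))$ has first derivative in $[0,1/v]$ and second derivative in $[-1/v^2,0]$. Hence $\ell=\log\omega$ satisfies $|\nabla\ell|\le1/(8|y|)$ and $|\Delta\ell|\le1/(4y^2)$. It follows that
\[
\Delta h=\omega\bigl(2+4y\,\partial_y\ell+y^2\Delta\ell+y^2|\nabla\ell|^2\bigr)\in[\omega,3\omega],
\]
and this extends to $y=0$ by continuity.

Thus $\Phi_h$ is nonnegative and subharmonic. Also $\Phi_h(0)=0$, because the zeros of $P$ are real. The Poisson kernel of the disc $|t|<12$ is at most $3$ at points with $|t|\le6$, so
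\[
\avg_{|t-1|=5}\Phi_h-\Phi_h(1)\le\max_{|t|\le6}\Phi_h\le3\Bigl(\avg_{|t|=12}\Phi_h-\Phi_h(0)\Bigr).
\]
Apply Lemma~\ref{lem:pencil} to both ends, using $\Delta h\ge\omega$ on the left and $\Delta h\le3\omega$ on the right.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} determines the risk up to constants when $\sum_ii\lambda_i$ is bounded. In general it leaves a polylogarithmic gap, and some of that gap belongs to the upper bound. For a maximally mixed reference, the algorithm of~\cite{BST} reaches fixed Hellinger accuracy for the spectrum of $\rho$ with $O(d^2/\log^4d)$ copies, whereas our bound gives $O(d^2)$. We do not know whether a finer reading of the measured polynomial yields such savings for every reference.

Other losses will need other formulas. If $\sigma$ is invertible and the $u_i$ form a Fourier basis relative to its eigenbasis, Theorem~\ref{thm:joint} gives $\sum_i\sqrt{\Sigma_{ii}}=\Theta(\sqrt d)$, however quickly the $\lambda_i$ decay. In contrast, $\tr\Sigma=(1-\tr(\rho\sigma))/4$, and the limiting variance for the fidelity itself is $(1-\Fid(\rho,\sigma)^2)/4$.

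Our bounds count copies only. An efficient circuit for the joint measurement of the $O_k$, and an efficient algorithm for minimizing $\mathcal L$, remain to be found.

\end{document}
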